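# EXACT ERROR TOLERANCES FOR ANCHORED APPROXIMATIONS OF VARIATIONAL INEQUALITIES ON PERTURBED SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Halpern-type iteration for a common solution of a fixed point problem and a variational inequality, when the constraint set is known only up to Hausdorff errors $\sigma_n\to0$. For sunny nonexpansive retracts of a uniformly convex and uniformly smooth Banach space, and under standard conditions on the parameters, we prove strong convergence under an error condition given by the modulus of smoothness. This condition is necessary, in the worst case, in $L_r$ and in 2-uniformly smooth spaces. For bounded sets in Hilbert space we then determine what each individual problem requires. No rate for $\sigma_n$ is needed exactly when the problem is well-posed or has an interior solution. Otherwise a linear condition on $\sigma_n$ is necessary and sufficient if the operator does not vanish at the solutions. If it vanishes there, a quadratic condition is sufficient, and it is also necessary when the set has empty interior or a linear error bound holds.

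*Mathematics Subject Classification:* 47H09, 47J20, 47J25.

*Keywords:* nonexpansive mapping, inverse-strongly monotone mapping, sunny nonexpansive retraction, Hausdorff distance, well-posedness.

## 1. Introduction and Preliminaries

Throughout, $X$ is a uniformly convex and uniformly smooth real Banach space of dimension at least two. We write $H$ when it is a Hilbert space. For $x\ne0$, let $j(x)$ be the functional of norm one with $\langle x,j(x)\rangle=\|x\|$. Put $j(0)=0$ and $J(x)=\|x\|j(x)$. The mapping $J$ is uniformly continuous on bounded sets, and

$$\|x+y\|\ge\|x\|+\langle y,j(x)\rangle,\qquad \|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle. \tag{1.1}$$

The modulus of smoothness of $X$ is

$$\rho(t)=\sup\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|\le t\}.$$

Put $h(t)=\rho(t)/t$ and $h(0)=0$. Then $h$ is nondecreasing and continuous at $0$. By a result of Figiel [8], there is an absolute constant $L$ such that

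$$h(st)\le Lsh(t)\qquad(s\ge1,\ t>0). \tag{1.2}$$

The space is 2-uniformly smooth if $\rho(t)=O(t^2)$. Near zero, $\rho(t)$ has exact order $t^2$ in $H$ and $t^{\min\{r,2\}}$ in $L_r$, $1<r<\infty$.

Let $\Omega\subset X$ be nonempty, closed and convex. A mapping $Q:X\to\Omega$ is a sunny nonexpansive retraction if and only if

$$\langle x-Qx,\,j(y-Qx)\rangle\le0\qquad(x\in X,\ y\in\Omega); \tag{1.3}$$

see [9]. This inequality determines $Qx$, and $Q(Qx+s(x-Qx))=Qx$ for $s\ge0$. We assume that such a $Q$ exists. In $H$ it always does, and it is the metric projection $P_\Omega$.

Let $T:X\to X$ be such that $I-\mu T$ is nonexpansive for some $\mu>0$. In $H$ this says exactly that $T$ is $\frac\mu2$-inverse-strongly monotone. In 2-uniformly smooth spaces it holds for inverse-strongly accretive operators [4]. As in [4], put

$$VI(\Omega,T)=\{p\in\Omega:\ \langle Tp,J(y-p)\rangle\ge0\text{ for all }y\in\Omega\}.$$

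By (1.3), this is the fixed point set of $Q(I-\lambda T)$ for each $\lambda>0$. If $0<\lambda\le\mu$ and $y=Q(x-\lambda Tx)$, then $y=Q\big(y+\frac\mu\lambda(x-y)-\mu Tx\big)$. Hence

$$\|x-Q(x-\mu Tx)\|\le\tfrac\mu\lambda\,\|x-Q(x-\lambda Tx)\|. \tag{1.4}$$

For $p,q\in VI(\Omega,T)$ we have $\|p-q\|\le\|p-q-\frac\mu2(Tp-Tq)\|$, so strict convexity gives $Tp=Tq$. We denote this common value by $c$.

Let $S:\Omega\to X$ be nonexpansive, with fixed point set $F(S)$. We always assume that

$$F:=F(S)\cap VI(\Omega,T)\neq\emptyset .$$

The points of $F$ are the zeros of the residual

$$R(x)=\|x-SQx\|+\|x-Q(x-\mu Tx)\|.$$

The problem is *well-posed* if every sequence with $R(q_k)\to0$ converges strongly, and *ill-posed* otherwise. For bounded $\Omega$ in finite dimension, well-posedness means that $F$ is a single point.

Iiduka and Takahashi [11] approximated points of $F$ in Hilbert space by Halpern's method [10]. Xu and Wang [20] replaced $\Omega$ and $S$ by approximations $\Omega_n$ and $S_n$. They stated strong convergence when the errors, in particular the Hausdorff errors $\sigma_n$, are $o(\alpha_n)$, where $\alpha_n$ is the weight of the anchor. Iterations on perturbed sets go back to [2]. In Banach spaces the usual tool is an estimate of order $\sqrt{h(\sigma_n)}$ for the distance between the retractions [1, 3]. Used as an additive error, it leads to the requirement $\sqrt{h(\sigma_n)}=o(\alpha_n)$. More recent results for Halpern-type schemes treat additive errors [7, 13]. For alternating projections, De Bernardi and Miglierina [5, 6] proved stability without any rate under regularity or interiority assumptions. Their results are the closest precedents for the sufficiency statements in Theorem 2.3(a) and (c).

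Theorem 2.1 extends the theorem of [20] to Banach spaces under a weaker error condition, which involves $h(\sigma_n)$ without the square root. Theorem 2.2 shows that this condition is exact, in the worst case, in $L_r$ and in 2-uniformly smooth spaces. A worst-case example says nothing about a given problem, however. Theorem 2.3 therefore treats each problem with a bounded constraint set in $H$ separately. It gives a necessary and sufficient error condition except in one degenerate class, where it gives a sufficient condition and a weaker necessary one.

We need four lemmas.

**Lemma 1.1.** [18] *For each $K>0$ there is a continuous, strictly increasing function $g$ with $g(0)=0$ such that, for $\|x\|,\|y\|\le K$ and $s\in[0,1]$,*

$$\|sx+(1-s)y\|^2\le s\|x\|^2+(1-s)\|y\|^2-s(1-s)g(\|x-y\|).$$

*In $H$ one may take $g(t)=t^2$.*

The next lemma is a standard consequence of Reich's theorem [15]; compare [19].

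**Lemma 1.2.** *There is a sunny nonexpansive retraction $Q_F$ of $X$ onto $F$. If $p=Q_Fu$, $\{z_k\}$ is bounded and $R(z_k)\to0$, then $\limsup_k\langle u-p,J(z_k-p)\rangle\le0$.*

*Proof.* The mapping $U=\frac12(SQ+Q(I-\mu T))$ is nonexpansive, and $F(U)=F$ by strict convexity. Reich's theorem states that $Q_F$ exists and that the solutions of $v_t=tu+(1-t)Uv_t$ converge to $Q_Fu$ as $t\downarrow0$. By (1.1),

$$\|v_t-z_k\|^2\le(1-t)^2(\|v_t-z_k\|+R(z_k))^2+2t\|v_t-z_k\|^2+2t\langle u-v_t,J(v_t-z_k)\rangle .$$

Thus $\limsup_k\langle u-v_t,J(z_k-v_t)\rangle=O(t)$ from above. Let $t\downarrow0$ and use the uniform continuity of $J$. □

From now on $\alpha_n,\beta_n,\gamma_n\in[0,1]$, $\alpha_n+\beta_n+\gamma_n=1$ and $\sum\alpha_n=\infty$. For a nonnegative sequence $\{e_n\}$, put

$$\mathcal E_n=\sum_{k=0}^{n-1}\gamma_ke_k\prod_{i=k+1}^{n-1}(1-\alpha_i),\qquad\text{so that}\qquad \mathcal E_{n+1}=(1-\alpha_n)\mathcal E_n+\gamma_ne_n .$$

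We call $\{e_n\}$ *negligible* if $\mathcal E_n\to0$. This holds if $e_n=o(\alpha_n)$ or $\sum e_n<\infty$ (see [19]), and it is preserved by sums and positive multiples. It fails if $\liminf\gamma_n>0$ and $e_n\ge\alpha_n$ for all large $n$.

**Lemma 1.3.** *Let $\{s_n\}$ be a real sequence and $C>0$.*

(i) *If $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\eta+C\gamma_ne_n$ for large $n$ and $\{e_n\}$ is negligible, then $\limsup s_n\le\eta$.*

(ii) *If $s_{n+1}\ge(1-\alpha_n)s_n+C\gamma_ne_n$ for large $n$ and $s_n\to0$, then $\{e_n\}$ is negligible.*

*Proof.* Put $t_n=s_n-\eta-C\mathcal E_n$ in (i), and $t_n=C\mathcal E_n-s_n$ in (ii). Then $t_{n+1}\le(1-\alpha_n)t_n$ for large $n$, so $\limsup t_n\le0$. □

The last lemma says that two retractions onto nearby sets are jointly almost firmly nonexpansive. Its Hilbert space prototype is an inequality of Moreau [14]. We write $d_H$ for the Hausdorff distance.

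**Lemma 1.4.** *Let $Q,Q'$ be sunny nonexpansive retractions onto $\Omega,\Omega'$, with $d_H(\Omega,\Omega')\le\sigma$. For $x,y\in X$ put*

$$d=Q'x-Qy,\qquad A=(\sigma+2\|y-Qy\|)\,h(\sigma).$$

*Then, for $s\in[0,1]$,*

$$\|d\|\le\max\{2,\ \|x-y\|+4A\}, \tag{1.5}$$

$$\|d\|^2\le\|s(x-y)+(1-s)d\|^2+8\max\{2L,\|d\|\}A. \tag{1.6}$$

*Proof.* We may assume $d\ne0$ and, by continuity, $\sigma>0$. Put $\omega=4h(2\sigma/\|d\|)$. Let $\|d'-d\|\le\sigma$ and $\|z\|=\sigma$. The definition of $\rho$ and (1.1) give

$$\|d'+z\|\le\|d\|+\langle d'-d+z,j(d)\rangle+\sigma\omega,\qquad \|d'\|\ge\|d\|+\langle d'-d,j(d)\rangle.$$

Since $\langle z,j(d')\rangle\le\|d'+z\|-\|d'\|$, it follows that $\|j(d')-j(d)\|\le\omega$.

Choose $v\in\Omega'$ and $v'\in\Omega$ with $\|v-Qy\|\le\sigma$ and $\|v'-Q'x\|\le\sigma$. Put $f=j(Q'x-v)$ and $f'=j(v'-Qy)$. Both functionals lie within $\omega$ of $j(d)$. Since $\langle Q'x-v,j(d)-f\rangle\le0$,

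$$\|d\|-\langle d,f\rangle=\langle d,j(d)-f\rangle\le\langle v-Qy,j(d)-f\rangle\le\sigma\omega .$$

By (1.3), $\langle x-Q'x,f\rangle\ge0$ and $\langle y-Qy,f'\rangle\le0$. Hence

$$\langle x-y-d,f\rangle\ge-\langle y-Qy,f-f'\rangle\ge-2\omega\|y-Qy\|.$$

Applying $f$ to $d+s(x-y-d)$, we find

$$\|d\|\le\|s(x-y)+(1-s)d\|+(\sigma+2\|y-Qy\|)\,\omega .$$

If $\|d\|\ge2$, then $\omega\le4h(\sigma)$, and $s=1$ gives (1.5). For (1.6), note that $\|d\|\le B+E$ with $B,E\ge0$ implies $\|d\|^2\le B^2+2\|d\|E$, and that $\|d\|\omega\le4\max\{2L,\|d\|\}h(\sigma)$ by (1.2). □

## 2. Main Results

Given $u,x_0\in X$, put $p=Q_Fu$ and consider

$$w_n=x_n-\lambda_nTx_n,\qquad y_n=Q_nw_n,\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nS_ny_n. \tag{2.1}$$

The perturbed data satisfy the following conditions.

$(P_1)$: $Q_n$ is a sunny nonexpansive retraction onto a closed convex set $\Omega_n$, and $d_H(\Omega,\Omega_n)\le\sigma_n\to0$.

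$(P_2)$: $S_n:\Omega_n\to X$ satisfies $\|S_ny-p\|\le\|y-p\|+\varepsilon_n$ for $y\in\Omega_n$, where $0\le\varepsilon_n\to0$. Moreover, $\|S_nv_n-Sv_n'\|\to0$ whenever $v_n\in\Omega_n$ and $v_n'\in\Omega$ are bounded and $\|v_n-v_n'\|\to0$.

The conditions on the parameters are:

1. $\lambda_n\in[a,b]$, where $0<a\le b<\mu$;
2. $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
3. $\alpha_n=o(\beta_n\gamma_n)$.

Given (2), condition (3) follows from the condition used in [20]:

$$0<\liminf\beta_n\le\limsup\beta_n<1. \tag{3$'$}$$

**Theorem 2.1.** *Assume $(P_1)$, $(P_2)$ and* (1)–(3). *If the sequence*

$$e_n=(\|c\|+\sigma_n)\,h(\sigma_n)+\varepsilon_n \tag{2.2}$$

*is negligible, then $\{x_n\}$ converges strongly to $Q_Fu$.*

*Proof.* Put $d_n=\|x_n-p\|$ and $w_n^*=p-\lambda_nc$. Then $Qw_n^*=p$ and $\|w_n^*-p\|\le\mu\|c\|$. With $V=I-\mu T$,

$$w_n-w_n^*=(1-\tfrac{\lambda_n}\mu)(x_n-p)+\tfrac{\lambda_n}\mu(Vx_n-Vp),$$

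so $\|w_n-w_n^*\|\le d_n$. Below, $C$ denotes constants independent of $n$.

*Step 1: boundedness.* By (1.5) and $(P_2)$,

$$\|S_ny_n-p\|\le\max\{2,d_n\}+C_1e_n,\qquad C_1=4(1+2\mu).$$

Induction gives $d_n\le\max\{2,d_0,\|u-p\|\}+C_1\mathcal E_n$. Thus $\{x_n\}$, $\{w_n\}$, $\{y_n\}$ and $\{S_ny_n\}$ are bounded. Steps 2–4 use this boundedness but not the negligibility of $\{e_n\}$.

*Step 2: the basic inequality.* Take $g$ from Lemma 1.1 for a sufficiently large ball, and put $\theta=a(\mu-b)/\mu^2$. Then

$$\|w_n-w_n^*\|^2\le d_n^2-\theta g(\mu\|Tx_n-c\|).$$

Apply (1.6) with $x=w_n$, $y=w_n^*$ and $s=\frac12$, and then Lemma 1.1. This gives

$$\|y_n-p\|^2\le\|w_n-w_n^*\|^2-\tfrac12g(\|x_n-y_n-\lambda_n(Tx_n-c)\|)+Ce_n. \tag{2.3}$$

By $(P_2)$, $\|S_ny_n-p\|^2\le\|y_n-p\|^2+C\varepsilon_n$. Lemma 1.1 also gives

$$\|\beta_n(x_n-p)+\gamma_n(S_ny_n-p)\|^2\le\beta_nd_n^2+\gamma_n\|S_ny_n-p\|^2-\beta_n\gamma_ng(\|x_n-S_ny_n\|).$$

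Combining these estimates with (1.1), we obtain

$$d_{n+1}^2\le(1-\alpha_n)d_n^2+2\alpha_n\langle u-p,J(x_{n+1}-p)\rangle-\gamma_n\Delta_n+C\gamma_ne_n, \tag{2.4}$$

where

$$\Delta_n=\beta_ng(\|x_n-S_ny_n\|)+\theta g(\mu\|Tx_n-c\|)+\tfrac12g(\|x_n-y_n-\lambda_n(Tx_n-c)\|).$$

*Step 3: along any subsequence with $\Delta_n/\beta_n\to0$, we have $R(x_n)\to0$ and $x_{n+1}-x_n\to0$.* Put $y_n'=Qw_n$. By (1.6) with $x=y=w_n$ and $s=1$, we have $\|y_n-y_n'\|\to0$ along the whole sequence. Hence $\|S_ny_n-Sy_n'\|\to0$.

Along the subsequence, $x_n-S_ny_n\to0$, $Tx_n\to c$ and $x_n-y_n\to0$. Therefore $x_{n+1}-x_n\to0$ and $x_n-y_n'\to0$. By (1.4),

$$R(x_n)\le\|x_n-S_ny_n\|+\|S_ny_n-Sy_n'\|+(1+\tfrac\mu a)\|x_n-y_n'\|\to0 .$$

*Step 4: for each $\eta>0$ and all large $n$,*

$$2\alpha_n\langle u-p,J(x_{n+1}-p)\rangle-\gamma_n\Delta_n\le\eta\alpha_n. \tag{2.5}$$

The argument is a variant of the subsequence technique of [12, 17]. Suppose that (2.5) fails along a subsequence. On it we have $\alpha_n>0$, $\gamma_n\Delta_n\le C\alpha_n$ and $2\langle u-p,J(x_{n+1}-p)\rangle>\eta$. By (3), $\Delta_n/\beta_n\to0$. Step 3 and Lemma 1.2 then give $\limsup\langle u-p,J(x_{n+1}-p)\rangle\le0$ along this subsequence, a contradiction.

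Finally, (2.4), (2.5) and Lemma 1.3(i) yield $\limsup d_n^2\le\eta$ for every $\eta>0$. □

**Remark.** Theorem 2.1 contains [20, Theorem 2.1], after a shift of index. Read the hypothesis of [20] on $S_n$ as it is used there, namely as also comparing $S_n$ with $S$ through a modulus $\zeta$. It implies our $(P_2)$ with $\varepsilon_n=\sigma_n+C\zeta(\sigma_n)$. Since $h(t)\le t/2$ in $H$, the assumptions of [20] give $e_n=o(\alpha_n)$. We do not need monotonicity of $\sigma_n$ or the condition $\lambda_{n+1}-\lambda_n\to0$. The final estimate in [20] uses $\sigma_{n+1}$ where the projection lemma quoted there provides only $\sqrt{\sigma_{n+1}}$; inequality (2.3) closes this gap.

We next show that (2.2) cannot be improved in the classical spaces.

**Theorem 2.2.** *Let $X$ be 2-uniformly smooth, or let $X=L_r$ with $1<r<2$. Assume* (1) *and* (2). *For every $\ell\ge0$ there are a problem with $\|c\|=\ell$ and a point $u=x_0\in F$ with the following property. If $\sigma_n,\varepsilon_n\to0$ are nonnegative and* (2.2) *is not negligible, then $x_n\not\to Q_Fu$ for some data satisfying $(P_1)$ and $(P_2)$.*

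*Proof.* There are unit vectors $v,z$ and $\kappa>0$ such that

$$\|v+tz\|\ge1+\kappa\rho(|t|)\qquad(|t|\le1). \tag{2.6}$$

In $L_r$, take $v$ and $z$ with disjoint supports. In the 2-uniformly smooth case, take a plane in $X$ and a Euclidean norm $|\cdot|\le\|\cdot\|$ on it with $|v|=\|v\|=1$ for some $v$. Choose $z$ orthogonal to $v$ for this norm. Then $\|v+tz\|\ge(1+t^2|z|^2)^{1/2}$, which gives (2.6).

By (2.6), $\langle z,j(v)\rangle=0$. Take

$$\Omega=[0,v],\qquad T\equiv-\ell z,\qquad S=I,\qquad S_ny=y+\varepsilon_nv,\qquad u=x_0=0.$$

Then $F=\Omega$ and $Q_Fu=0$. Given $x_n=A_nv+B_nz$, let $t_n=\sigma_n$ if $B_n+\lambda_n\ell\ge0$, and $t_n=-\sigma_n$ otherwise. Put

$$v_n=v+t_nz,\qquad\Omega_n=\{-t_nz+sv_n:\ 0\le s\le1\}.$$

Then $d_H(\Omega,\Omega_n)\le\sigma_n$. Let $\pi$ be the projection of $\mathbb R$ onto $[0,1]$. By (1.3), the sunny nonexpansive retraction onto $\Omega_n$ is

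$$Q_nx=-t_nz+\pi\Big(\frac{\langle x+t_nz,j(v_n)\rangle}{\|v_n\|}\Big)v_n .$$

The same formula with $t_n=0$ gives $Q$. Consequently $A_{n+1}=\beta_nA_n+\gamma_n(\pi(\xi_n)+\varepsilon_n)$, where

$$\xi_n=A_n+\big(B_n+\lambda_n\ell+(1-A_n)t_n\big)\frac{\langle z,j(v_n)\rangle}{\|v_n\|}.$$

Suppose $x_n\to0$. Then $A_n,B_n\to0$. Also $\xi_n\to0$, since $j(v_n)\to j(v)$. For large $n$, (1.1) and (2.6) give

$$t_n\langle z,j(v_n)\rangle\ge\|v_n\|-1\ge\kappa\rho(\sigma_n).$$

Moreover $|B_n+\lambda_n\ell|\ge a\ell/2$, $1-A_n\ge\frac12$ and $\|v_n\|\le2$ for large $n$. By the choice of the sign of $t_n$,

$$\pi(\xi_n)\ge\xi_n\ge A_n+\tfrac\kappa4(a\ell+\sigma_n)h(\sigma_n).$$

Thus $A_{n+1}\ge(1-\alpha_n)A_n+\kappa'\gamma_ne_n$ for some $\kappa'>0$ and all large $n$. Lemma 1.3(ii) shows that $\{e_n\}$ is negligible. □

We now fix a single problem in a Hilbert space $H$. Let $\Omega$ be bounded, and let $S$ be nonexpansive on all of $H$. A mapping given only on $\Omega$ may be extended as $SP_\Omega$.

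Let $\sigma_n,\varepsilon_n\to0$ be nonnegative. We say that the problem *tolerates* $(\sigma_n,\varepsilon_n)$ if (2.1) converges strongly to $P_Fu$ for every choice of

- points $u,x_0\in H$,
- nonempty closed convex sets $\Omega_n$ with $d_H(\Omega,\Omega_n)\le\sigma_n$,
- nonexpansive mappings $S_n:H\to H$ with $\|S_ny-Sy\|\le\varepsilon_n$ on $\Omega_n$.

Such data satisfy $(P_1)$, and they satisfy $(P_2)$ with any point of $F$ in the role of $p$.

Write $B(y,s)$ for the closed ball of radius $s$ about $y$. With $\inf\emptyset=\infty$, put

$$m(s)=\inf\{\|y-Sy\|^2+\|Ty\|^2:\ B(y,s)\subset\Omega\},\qquad\tau(s)=\min\{s^2,m(s)\}.$$

When $c=0$, we say that a *linear error bound* holds if, for some $K>0$,

$$\operatorname{dist}(y,F)^2\le K(\|y-Sy\|^2+\|Ty\|^2)\qquad(y\in\Omega).$$

By Robinson's theorem that polyhedral multifunctions are locally upper Lipschitz [16], this bound holds when $c=0$, $H$ is finite-dimensional, $\Omega$ is a polytope, and $S,T$ are piecewise affine.

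**Theorem 2.3.** *Let $\Omega\subset H$ be bounded, closed and convex, let $S:H\to H$ be nonexpansive, let $T$ be $\frac\mu2$-inverse-strongly monotone, and let $F\ne\emptyset$. Assume* (1), (2) *and* $(3')$.

(a) *A well-posed problem tolerates every pair $(\sigma_n,\varepsilon_n)$.*

*Suppose now that the problem is ill-posed.*

(b) *If $c\ne0$, it tolerates $(\sigma_n,\varepsilon_n)$ if and only if $\{\sigma_n+\varepsilon_n\}$ is negligible.*

(c) *If $F$ meets $\operatorname{int}\Omega$, which forces $c=0$, it tolerates $(\sigma_n,\varepsilon_n)$ if and only if $\{\varepsilon_n\}$ is negligible.*

(d) *Let $c=0$ and $F\cap\operatorname{int}\Omega=\emptyset$. Then $\tau(s)>0$ for $s>0$. For tolerance it is sufficient that $\{\sigma_n^2+\varepsilon_n\}$ be negligible. It is necessary that $\{\tau(\kappa\sigma_n)+\varepsilon_n\}$ be negligible, where $\kappa>0$ depends only on the problem. If $\operatorname{int}\Omega=\emptyset$ or a linear error bound holds, the sufficient condition is also necessary.*

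*Proof.* Since $\Omega$ is bounded, so are $\{y_n\}$, $\{S_ny_n\}$ and $\{x_n\}$. Thus Steps 2–4 of the proof of Theorem 2.1 apply, with $g(t)=t^2$.

*Sufficiency.* In (b) and (d) it follows from Theorem 2.1.

For (a), inequality (2.4) gives $d_{n+1}^2\le d_n^2-\gamma_n\Delta_n+o(1)$. Fix $\eta>0$. By Step 3, $(3')$ and well-posedness, there is $\eta'>0$ such that $\gamma_n\Delta_n\ge\eta'$ for all large $n$ with $d_n\ge\eta$. Eventually, then, $d_n^2$ falls by at least $\eta'/2$ when $d_n\ge\eta$, and rises by at most $o(1)$ otherwise. Hence $\limsup d_n\le\eta$.

For (c), take $z\in F$ and $\delta>0$ with $B(z,\delta)\subset\Omega$. For $0<t<1$, put $p_t=(1-t)p+tz\in F$. Then $B(p_t,t\delta)\subset\Omega$. By separation, $p_t\in\Omega_n$ as soon as $\sigma_n<t\delta$, and then

$$\|y_n-p_t\|^2\le\|w_n-p_t\|^2-\|w_n-y_n\|^2.$$

Use this in place of (2.3). We obtain (2.4) for large $n$, with $p_t$ in place of $p$, with $\varepsilon_n$ in place of $e_n$, and with the same $\Delta_n$. Also

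$$\langle u-p_t,x_{n+1}-p_t\rangle\le\langle u-p,x_{n+1}-p\rangle+Mt,$$

where $M$ is independent of $n$ and $t$. By (2.5) and Lemma 1.3(i), $\limsup\|x_n-p_t\|^2\le2Mt$. Let $t\downarrow0$.

*Necessity.* The idea is to deform the data so that they push the iterates towards a distant approximate solution. Fix $p\in F$ and take $u=x_0=p$.

*Step 1: distant approximate solutions.* By ill-posedness, there are $\delta>0$ and points $q_k$ with $R(q_k)\to0$ and $\|q_k-p\|\ge2\delta$. We may take $q_k\in\Omega$, because $R$ is Lipschitz and $\operatorname{dist}(x,\Omega)\le R(x)$.

For $q\in\Omega$ and $q'=P_\Omega(q-\mu Tq)$, inequality (1.3) gives $\mu\langle Tq,q'-p\rangle\le\langle q-q',q'-p\rangle$. Hence

$$\tfrac\mu2\|Tq-c\|^2+\langle c,q-p\rangle\le\langle Tq,q-p\rangle\le CR(q).$$

Both terms on the left are nonnegative. Therefore $\chi(q_k)\to0$, where

$$\chi(q)=\|q-Sq\|+\|Tq-c\|+\langle c,q-p\rangle .$$

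Put $D=1+\operatorname{diam}\Omega$ and $\kappa=\delta/(2D)$. In this part of the proof let

$$e_n=\sigma_n+\varepsilon_n\quad\text{if }c\ne0,\qquad e_n=\tau(\kappa\sigma_n)+\varepsilon_n\quad\text{if }c=0 .$$

Suppose that $\{e_n\}$ is not negligible. We construct admissible data for which $x_n\not\to p$.

*Step 2: the perturbations.* Choose $0<\eta<\limsup\mathcal E_n$. For each $N$, the contribution of the indices $k<N$ to $\mathcal E_n$ tends to zero. So there are $0=N_0<N_1<\cdots$ with

$$\sum_{k=N_i}^{N_{i+1}-1}\gamma_ke_k\prod_{l=k+1}^{N_{i+1}-1}(1-\alpha_l)\ge\eta. \tag{2.7}$$

Select $q^{(i)}$ among the $q_k$ so that $(N_{i+1}-N_i)\chi(q^{(i)})\to0$. For $N_i\le n<N_{i+1}$, write $q=q^{(i)}$ and set

$$S_ny=(1-t_n)Sy+t_nq,\qquad t_n=\varepsilon_n/D_1 .$$

Here $D_1>0$ bounds all $\varepsilon_n$, and also $\|Sy-q\|$ for $q\in\Omega$ and $\operatorname{dist}(y,\Omega)\le\sup\sigma_n$. These mappings are admissible.

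For a unit vector $\nu$, let $K_n(\nu)$ be the convex hull of $q$ and $\Omega-\sigma_n\nu$:

$$K_n(\nu)=\{q+s(v-\sigma_n\nu-q):\ v\in\Omega,\ 0\le s\le1\}.$$

This set is weakly compact, contains $q$, and satisfies $d_H(\Omega,K_n(\nu))\le\sigma_n$. Once $x_n$, and hence $w_n$, is known, we choose $\Omega_n$ as follows.

(I) If $c\ne0$, let $\Omega_n=K_n(\nu_n)$ with $\nu_n=-c/\|c\|$.

(II) If $c=0$ and $B(w_n,\kappa\sigma_n)\not\subset\Omega$, separate a point of this ball from $\Omega$. This gives a unit vector $\nu_n$ with $\langle\nu_n,v-w_n\rangle\le\kappa\sigma_n$ for all $v\in\Omega$. Let $\Omega_n=K_n(\nu_n)$.

(III) If $c=0$ and $B(w_n,\kappa\sigma_n)\subset\Omega$, let $\Omega_n=\Omega$.

*Step 3: progress towards $q$.* For any $q\in\Omega_n$, the projection inequality gives

$$\|y_n-q\|^2\le\|x_n-q\|^2-\|x_n-y_n\|^2-2\lambda_n\langle Tx_n,y_n-q\rangle .$$

Since $\langle Tx_n-Tq,x_n-q\rangle\ge\frac\mu2\|Tx_n-Tq\|^2$, this implies

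$$\begin{aligned}\|y_n-q\|^2\le{}&\|x_n-q\|^2-\|x_n-y_n-\lambda_n(Tx_n-Tq)\|^2\\&-\lambda_n(\mu-\lambda_n)\|Tx_n-Tq\|^2-2\lambda_n\langle Tq,y_n-q\rangle .\end{aligned} \tag{2.8}$$

We apply this to $q=q^{(i)}$. Replacing $Tq$ by $c$ costs at most $C\chi(q)$, where from now on $C$ is independent of $n$ and $i$. Moreover,

$$\|S_ny_n-q\|^2\le(1-t_n)\|y_n-q\|^2+C\chi(q),$$

$$\|x_{n+1}-q\|^2\le\alpha_n\|p-q\|^2+\beta_n\|x_n-q\|^2+\gamma_n\|S_ny_n-q\|^2-\beta_n\gamma_n\|x_n-S_ny_n\|^2 .$$

Put $f_i(x)=\|p-q^{(i)}\|^2-\|x-q^{(i)}\|^2$. The last three inequalities give

$$f_i(x_{n+1})\ge(1-\alpha_n)f_i(x_n)+\gamma_nG_n-C\chi(q), \tag{2.9}$$

where

$$\begin{aligned}G_n={}&\|x_n-y_n-\lambda_n(Tx_n-c)\|^2+a(\mu-b)\|Tx_n-c\|^2+\beta_n\|x_n-S_ny_n\|^2\\&+2\lambda_n\langle c,y_n-q\rangle+t_n\|y_n-q\|^2 .\end{aligned}$$

*Step 4: the contradiction.* Suppose $x_n\to p$. Then $y_n\to p$, because $\|y_n-P_\Omega w_n\|\to0$ and $\|P_\Omega w_n-p\|\le\|x_n-p\|$. So for large $n$ we have $\|y_n-q\|\ge\delta$ and $\sigma_n\le1$. The last term of $G_n$ is then at least $\delta^2\varepsilon_n/D_1$.

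In cases (I) and (II), the formula for $K_n(\nu_n)$ gives

$$y_n=v_n-s_n\sigma_n\nu_n,\qquad v_n\in\Omega,\qquad \|y_n-q\|\le s_nD .$$

In particular $s_n\ge2\kappa$.

In case (I), $\langle c,v_n-p\rangle\ge0$, so

$$\langle c,y_n-q\rangle\ge2\kappa\|c\|\sigma_n-\chi(q).$$

In case (II), the first term of $G_n$ equals $\|w_n-y_n\|^2$, and

$$\|w_n-y_n\|\ge\langle\nu_n,w_n-v_n\rangle+s_n\sigma_n\ge\kappa\sigma_n .$$

In case (III), $y_n=w_n$, so $\|x_n-y_n\|\le\mu\|Tx_n\|$. Since $T$ is $\frac2\mu$-Lipschitz,

$$\|Ty_n\|\le3\|Tx_n\|,\qquad\|y_n-Sy_n\|\le\mu\|Tx_n\|+\|x_n-S_ny_n\|+\varepsilon_n .$$

As $\liminf\beta_n>0$, we get $m(\kappa\sigma_n)\le\|y_n-Sy_n\|^2+\|Ty_n\|^2\le CG_n$.

In all three cases, $G_n\ge\kappa'e_n-C\chi(q)$ for large $n$, with a fixed $\kappa'>0$. Iterating (2.9) over the $i$-th block and using (2.7), we find for large $i$ that

$$f_i(x_{N_{i+1}})\ge-|f_i(x_{N_i})|+\kappa'\eta-C(N_{i+1}-N_i)\chi(q^{(i)}).$$

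But $|f_i(x_n)|\le C\|x_n-p\|$. Letting $i\to\infty$ gives $0\ge\kappa'\eta$, a contradiction. This proves necessity in (b) and (c), and the necessary condition in (d).

*Step 5: the function $\tau$ in case* (d). The set $\{y:B(y,s)\subset\Omega\}$ is weakly compact. If $m(s)=0$ for some $s>0$, Browder's demiclosedness principle, applied to $S$ and to $I-\mu T$, gives a point $y$ of this set with $Sy=y$ and $Ty=0$. Such a point lies in $F\cap\operatorname{int}\Omega$, which is empty. Hence $\tau(s)>0$.

If $\operatorname{int}\Omega=\emptyset$, then $\tau(s)=s^2$. Under a linear error bound, $B(y,s)\subset\Omega$ implies $\operatorname{dist}(y,F)\ge s$, so $m(s)\ge s^2/K$. In both situations $\tau(\kappa\sigma_n)$ is comparable to $\sigma_n^2$. □

Theorem 2.3 thus gives the exact tolerance of every problem on a bounded set with empty interior, and of every piecewise affine problem on a polytope. It leaves the exact tolerance undetermined only in case (d), when the interior is nonempty and there is no linear error bound. The following example shows that the quadratic condition can then fail to be necessary.

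**Example.** Let $\Omega=[0,1]^2$, $S=I$ and $T(s,t)=(0,\frac12\min\{t_+,1\}^2)$. Then $F=[0,1]\times\{0\}$ and $c=0$. We claim that $(\sigma_n,0)$ is tolerated whenever $\{\sigma_n\}$ is nonincreasing and $\{\sigma_n^3\}$ is negligible.

For large $n$, the point $p_n=(1-4\sigma_n)p+4\sigma_n(\frac12,\frac12)$ satisfies $B(p_n,2\sigma_n)\subset\Omega$, so it lies in $\Omega_n$. Also $-\langle Tp_n,y_n-p_n\rangle\le6\sigma_n^3$. Use (2.8) with $q=p_n$ in place of (2.3). We obtain (2.4) with $d_n=\|x_n-p_n\|$, with $p_n,Tp_n$ in place of $p,c$, and with the negligible error $\sigma_n^3+(\sigma_n-\sigma_{n+1})$. Steps 3 and 4 of the proof of Theorem 2.1 are unaffected, since $p_n\to p$ and $Tp_n\to0$. Hence $x_n\to p$.

The first corollary has no exceptional class.

**Corollary 2.4.** *Under the hypotheses of Theorem 2.3:*

(i) *the problem tolerates $(\sigma_n,0)$ for every $\sigma_n\to0$ if and only if it is well-posed or has a solution in $\operatorname{int}\Omega$;*

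(ii) *it tolerates $(\sigma_n,0)$ for every $\sigma_n$ with $\sigma_n^2=o(\alpha_n)$ if and only if it is well-posed or $c=0$.*

*Proof.* Sufficiency is contained in Theorem 2.3. In case (b), the sequence $\sigma_n=\alpha_n$ is not tolerated, although $\sigma_n^2=o(\alpha_n)$. In case (d), $\tau$ is positive and $\alpha_n\to0$. We can therefore let $\sigma_n\to0$ so slowly that $\tau(\kappa\sigma_n)\ge\alpha_n$ for large $n$, and this sequence is not tolerated. □

**Corollary 2.5.** *Let $X=L_r$, $1<r<\infty$, and put $\bar r=\min\{r,2\}$. Let $VI(\Omega,T)\ne\emptyset$, and assume $(P_1)$,* (1) *and* $(3')$, *with*

$$\alpha_n=(n+2)^{-k},\quad 0<k\le1,\qquad\sigma_n=(n+2)^{-l},\quad l>0 .$$

*Then the sequence*

$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nQ_n(x_n-\lambda_nTx_n)$$

*converges strongly to $Q_{VI(\Omega,T)}u$ if $(\bar r-1)l>k$. When $c=0$, the inequality $\bar rl>k$ suffices. If the relevant inequality fails, the conclusion fails for some problem of the corresponding type and some admissible sets $\Omega_n$.*

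*Proof.* The sequence $\{(n+2)^{-t}\}$ is negligible exactly when $t>k$. Apply Theorems 2.1 and 2.2 with $S=S_n=I$ and $\varepsilon_n=0$. □
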